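# How Much Can Best-First Search Save in Mining All Significant Closed Itemsets?

Claude

*Autonomous unpublished manuscript*

**Abstract** The TopKWY algorithm speeds up permutation testing by visiting patterns in order of decreasing support and by pruning with their class counts. We determine the largest possible gain from each idea when all significant closed itemsets are mined with Fisher's exact test, and cost is the number of expanded patterns. Let $q$ be the frequency of the minority class and $\lambda=\log_2(1/q)$. Suppose that the search expands $E$ patterns. With high probability over the permutations, and up to a polynomial in the number of items, the dataset then has at most $E^\theta$ closed itemsets in total. Here $\theta=1+1/\lambda$ for pruning by support and $\theta=1+1/(q\lambda)$ for pruning by class counts, which gives a square and a cube for balanced classes. Both exponents are optimal for every $q$, even for the gain over a depth-first search that prunes by support. We also show that ordering the search by the class-count bound escapes this limit, and can expand exponentially fewer patterns than TopKWY.

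**Keywords** Significant pattern mining; permutation testing; testability; branch and bound.

## 1 Introduction

Significant pattern mining looks for the patterns of a labelled dataset whose association with the label cannot be explained by chance. The number of candidates is usually enormous, so both the correction for multiple testing and the search are expensive.

The standard remedy for both problems is due to Tarone (1990): a pattern whose support is too small to reach significance is *untestable* and can be ignored. LAMP (Terada et al., 2013; Minato et al., 2014) uses this fact to improve the Bonferroni correction. WYlight (Llinares-López et al., 2015) uses it to prune a depth-first computation of the permutation threshold of Westfall and Young (1993).

TopKWY (Pellegrina and Vandin, 2020) adds two ideas. It visits patterns by decreasing support, so as to expand only testable ones, and it discards subtrees using class counts in the permuted datasets. Although designed for the $k$ most significant patterns, it was observed to beat WYlight even when asked for all of them.

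The theory behind this observation is incomplete. Theorem 3 of Pellegrina and Vandin (2020) gives an exponential *additive* gap between the two orders, in a simplified model where permuted $p$-values are uniform. It does not compare the two costs multiplicatively, bound the gain from above, or cover the class-count bounds. We ask how large the gain can be under actual permutations.

### 1.1 Our Contribution

All results concern closed itemsets and Fisher's exact test, with no limit $k$ on the output. Cost is the number of expanded patterns.

- We prove that, with high probability and up to a polynomial in the number of items, the search expands at least $N^{1/\theta}$ of the $N$ closed itemsets (Theorem 1). For pruning by support this holds in every order. For pruning by class counts it holds in the order of TopKWY.

| Pruning | Exponent $\theta$ | $q=1/2$ | $q=1/4$ | $q=1/10$ |
|---|---|---|---|---|
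| by support | $1+1/\lambda$ | 2 | 1.5 | 1.30 |
| by class counts | $1+1/(q\lambda)$ | 3 | 3 | 4.01 |

- We show that both exponents are optimal (Theorem 2). On our datasets best-first search has cost $E$, while depth-first search with support pruning, starting from the most frequent items, has cost nearly $E^\theta$. The datasets have $O(\log N)$ items and transactions. For the lazily propagated bounds of TopKWY we use up to $N^{\xi}$ transactions, with $\xi>0$ arbitrarily small.
- We obtain the optimal exponent relating Tarone's correction factor to $N$ (Corollary 1).
- We show that the best-first order is no longer optimal once class counts are used. Ordering by the bound itself never expands more patterns, and on some datasets it expands exponentially fewer (Theorems 3 and 4).

### 1.2 Additional Related Work

Pietracaprina and Vandin (2007) bound the number of top-$K$ frequent closed itemsets by $K$ times the number of items. The first inequality of our Lemma 1 is essentially theirs. Geerts et al. (2005) give tight bounds on the growth of a search from one itemset length to the next. We know of no earlier result that determines the worst-case gain from testability.

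Bounds from class counts are known as optimistic estimates (Morishita and Sese, 2000; Grosskreutz et al., 2008). MCRapper (Pellegrina et al., 2020) applies such bounds to many random labellings at once. The idea of ordering a search by its bound, and the argument for Theorem 3, come from A* (Hart et al., 1968; Dechter and Pearl, 1985); the new part of Section 5 is the separation. Our main construction uses a disperser (Sipser, 1988). FSR (Pellegrina and Vandin, 2024) reduces a different cost, the number of resampled datasets.

## 2 Background and Problem Definition

### 2.1 Significant Pattern Mining

A dataset has $n$ transactions and $m$ items. The minority class contains $n_1=qn$ transactions, where $0<q\le 1/2$. Let $\lambda=\log_2(1/q)\ge1$.

The *cover* of an item is the set of transactions that contain it. A *pattern* is a non-empty intersection of covers, and the set of all transactions is the *root* pattern. Patterns correspond one-to-one to closed itemsets of positive support, and the support of $X$ is $|X|$. Let $t(x)$ be the number of patterns of support at least $x$, and let $N=t(1)$.

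Under random labels, a set of $x$ transactions has $a$ minority members with probability $f(x,a)=\binom{n_1}{a}\binom{n-n_1}{x-a}/\binom nx$. Fisher's $p$-value $p(x,a)$ is the sum of the values $f(x,a')$ that are at most $f(x,a)$.

Let $\psi(x)$ be the smallest $p$-value attainable with at most $x$ transactions. This function is non-increasing, and

$$\psi(x)=p(x,x)\le 2q^x\quad(x\le n_1),\qquad \psi(x)=\psi(n_1)\quad (x\ge n_1).\tag{1}$$

The factor 2 covers the tie between the two extreme tables when $q=1/2$.

### 2.2 Westfall-Young Permutation Testing

Labelling $0$ is the true one. Labellings $1,\dots,J$ are independent uniform permutations of it. For a set $Y$ of transactions, let $a_j(Y)$ be its minority count in labelling $j$, and let $p_j(Y)=p(|Y|,a_j(Y))$.

Fix a target family-wise error rate $\alpha\in(0,1)$. We assume $\psi(n_1)\le\alpha$, since otherwise nothing can be significant. For a family $F$ of patterns, consider the $J$ numbers $\min_{X\in F}p_j(X)$ with $j\geq1$. Let $\delta(F)$ be the $(\lfloor\alpha J\rfloor+1)$-th smallest of them, capped at $\alpha$. It can only decrease as $F$ grows. Its value $\delta^*$ on the family of all patterns is the corrected significance threshold.

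### 2.3 Exploration Strategies and Pruning Rules

A *search tree* is a spanning tree of the patterns, rooted at the root, in which each child is the intersection of its parent with one cover. Thus each node has at most $m$ children.

A search maintains a frontier, which initially holds the root. It repeatedly *visits* a pattern $X$ by moving it from the frontier to a family $F$. It then either *prunes* $X$, or *expands* $X$ by adding its children to the frontier. Its *cost* is the number of expanded patterns. WYlight searches depth-first. TopKWY always visits a frontier pattern of largest support, an order that we call *support-first*.

Define
$$\beta(X)=\min\{p_j(Y): Y\subsetneq X,\ 0\le j\le J\},$$
where $Y$ ranges over all proper subsets. This is the best bound on the $p$-values of the descendants of $X$ that follows from $|X|$ and the counts $a_j(X)$ alone. A pruning rule is *count-based* if it prunes $X$ only when $\beta(X)>\delta(F)$. We consider three such rules.

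- The **support rule** prunes $X$ when $\psi(|X|)>\delta(F)$.
- The **exact rule** prunes $X$ when $\beta(X)>\delta(F)$.
- The **lazy rule** is that of Section 4 of Pellegrina and Vandin (2020). Each visited pattern stores an interval $[l_X,u_X]$ containing its permuted counts. A child $X$ of $Y$ inherits $[\max(0,l_Y-|Y\setminus X|),\ \min(|X|,u_Y)]$. If $p(|X|,\cdot)$ is at most the current threshold at an endpoint, then the counts are computed, the interval is made tight, and the exact rule is applied. Otherwise $X$ is pruned if its support, the inherited interval and $a_0(X)$ already imply $\beta(X)>\delta(F)$.

### 2.4 Problem Definition

Fix $q$, $\alpha$ and a rule. Let $E$ be the cost of support-first search with that rule, and let $E_{\rm dfs}$ be the cost of depth-first search with the support rule. We seek the least $\theta$ for which
$$E_{\rm dfs}\le \mathrm{poly}(m)\,E^{\theta}$$
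holds with probability tending to 1 as $J\to\infty$, uniformly over datasets, search trees and depth-first orders. Theorems 1 and 2 show that the answer is
$$\theta_\gamma=1+\frac1{\gamma\lambda},$$
with $\gamma=1$ for the support rule and $\gamma=q$ for the exact and lazy rules.

## 3 A Limit on Pruning

### 3.1 Main Strategy

To prune typical patterns of support $x$, the threshold must fall to about $q^{\gamma x}$. This requires about $q^{-\gamma x}$ tested patterns. On the other hand, a pruned pattern of support $x$ has fewer than $2^x$ descendants. Hence the work saved is bounded by a power of the work done.

### 3.2 Analysis

**Lemma 1** *For $2\le x\le n$, we have $t(x-1)\le(m+1)t(x)$ and $N\le(m+1)2^{x-1}t(x)$.*

*Proof* Let $Y$ be a pattern with $|Y|<x$. Let $Z$ be the first pattern of support less than $x$ on the path from the root to $Y$. The parent of $Z$ has support at least $x$, so there are at most $m\,t(x)$ choices for $Z$. Given $Z$, there are at most $2^{x-1}$ choices for $Y\subseteq Z$, and $Y=Z$ if $|Y|=x-1$. □

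**Theorem 1 (Limit on pruning)** *Let $E$ be the cost of either*

1. *a search in any order with the support rule, in which case let $\gamma=1$; or*
2. *a support-first search with any count-based rule, in which case let $\gamma=q$.*

*For every dataset and search tree, with probability at least $1-e^{-\alpha J/6}-2^{1-J}$,*
$$N\le\left(\frac{8(m+1)E}{q\alpha}\right)^{\theta_\gamma}.$$

*Proof* Let $x$ be the least integer in $[1,n_1/\gamma]$ with $t(x)\psi(\lfloor\gamma x\rfloor)\le\alpha/2$. If there is none, let $x=n_1/\gamma$. Put $y=\lfloor\gamma x\rfloor$, and let $\mathcal T$ be the family of patterns of support at least $x$.

We first show that, except with probability $e^{-\alpha J/6}$,
$$\delta(\mathcal T)\ge\psi(y).\tag{2}$$
If $x=n_1/\gamma$, then $y=n_1$ and (2) always holds. Otherwise $\psi(y)\le\alpha$. By the union bound, each permutation gives some member of $\mathcal T$ a $p$-value at most $\psi(y)$ with probability at most $\alpha/2$. By the Chernoff bound, more than $\alpha J$ permutations do so with probability at most $e^{-\alpha J/6}$. This proves (2).

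Next we show that $E\ge t(x)/2$. In case 1, patterns outside $\mathcal T$ have no $p$-value below $\psi(x)$, so (2) gives $\delta^*\ge\psi(x)$. No member of $\mathcal T$ is then pruned. As $\mathcal T$ is closed under taking ancestors, $E\ge t(x)$.

In case 2, call $X\in\mathcal T$ *good* if $a_j(X)\ge y$ for some $j\ge1$. Ancestors of good patterns are good. A good pattern has $\beta(X)\le\psi(y)$, because $y<|X|$.

All good patterns are expanded. Otherwise, consider the first good pattern to be pruned. At every earlier step the frontier contained this pattern or one of its ancestors, so only members of $\mathcal T$ have been visited. By (2), $\delta(F)\ge\psi(y)\geq\beta(X)$, and a count-based rule cannot prune it.

A hypergeometric variable is distributed as a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982). Such a sum is at least the floor of its mean with probability at least $1/2$ (Jogdeo and Samuels, 1968). Each $X\in\mathcal T$ therefore fails to be good with probability at most $2^{-J}$. By Markov's inequality, at least half of $\mathcal T$ is good, except with probability $2^{1-J}$.

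Finally we bound $N$. If $x=1$, then $N\le2E$. Otherwise the choice of $x$, Lemma 1 and (1) give
$$\alpha/2<t(x-1)\,\psi(\lfloor\gamma(x-1)\rfloor)\le 2(m+1)\,t(x)\,q^{\gamma(x-1)-1}.$$
With $M=4(m+1)t(x)/(q\alpha)$, this reads $2^{x-1}<M^{1/(\gamma\lambda)}$. Lemma 1 yields $N\le M^{\theta_\gamma}$, and $t(x)\le 2E$ completes the proof. □

The theorem needs the output to be unrestricted. Take $k$ items with disjoint covers, each consisting of $s+1$ minority transactions. Add $s$ items whose covers are the $(s-1)$-subsets of $s$ further transactions. A support-first top-$k$ search expands at most $k+1$ patterns, although $N\ge2^s-1$.

## 4 Optimality of the Exponents

**Theorem 2 (Matching lower bound)** *Fix a rational $q\in(0,1/2]$, $\alpha\in(0,1)$, $\xi>0$, and one of the three rules. Let $\gamma=1$ for the support rule and $\gamma=q$ otherwise. For infinitely many $s$ there is a labelled dataset with $O(s)$ items such that the following holds. For every search tree and every $J\geq1$ with $\log J=o(s)$, with probability $1-o(1)$:*

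*(a) support-first search with the chosen rule has cost at most $2^{(\gamma\lambda+\xi)s}$;*

*(b) depth-first search with the support rule, taking the children of the root by decreasing support, has cost at least $2^{(1+\gamma\lambda-\xi)s}$.*

*The dataset has $O(s)$ transactions for the support and exact rules, and at most $2^{\xi s}$ for the lazy rule.*

### 4.1 Main Strategy

The dataset has two disjoint parts. A pattern of Part I consists mainly of a subset of an $s$-element *core*, together with one of about $2^{\gamma\lambda s}$ small *tags*. A disperser ensures that deleting a small fraction of the core already fixes almost all of the tag. Only about $2^{\gamma\lambda s}$ of the roughly $2^{(1+\gamma\lambda)s}$ patterns are therefore noticeably larger than the core.

The tags are too small to affect $p$-values much, so a search inside Part I never lowers its threshold enough to prune most of it. Part II supplies that threshold. Support-first search reaches Part II in time, and depth-first search does not.

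### 4.2 Estimates on $p$-values

Let $b(x,a)=\binom xa q^a(1-q)^{x-a}$. Let $\mathrm{KL}(z)$ be the divergence, in bits, of a Bernoulli$(z)$ law from a Bernoulli$(q)$ law, and let $H_2$ be the binary entropy. We use the standard inequalities
$$\frac{2^{-x\mathrm{KL}(a/x)}}{x+1}\le b(x,a)\le2^{-x\mathrm{KL}(a/x)},\qquad b(x+x',a+a')\ge b(x,a)\,b(x',a').\tag{3}$$

**Lemma 2** *Let $\varepsilon,s>0$, let $V\le n_1$, and suppose that $n\ge6V^2/(q\varepsilon s)$. There is a constant $c_q$, depending only on $q$, such that:*

*(i) an event determined by the labels of $V$ fixed transactions is at most $c_q$ times as likely under a random permutation as under independent Bernoulli$(q)$ labels;*

*(ii) for $a\le x\le V$, we have $\ b(x,a)2^{-\varepsilon s}/(n+1)\le p(x,a)\le c_q(x+1)b(x,a)$;*

*(iii) if $a\le qw$ and $x-a\le(1-q)w$, then $b(x,a)\ge q^{qw}$.*

*Proof* Consider a labelling of $x\le V$ transactions with $a$ minority members. The ratio of its probabilities in the two models is $\rho=b(n-x,n_1-a)/b(n,n_1)$. By Stirling's formula the numerator is $O(n^{-1/2})$ and the denominator is $\Omega(n^{-1/2})$. Thus $\rho\le c_q$, which proves (i).

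From (3) and $\mathrm{KL}(z)\le3(z-q)^2/q$ we get
$$\rho\ge \frac{2^{-3(a-qx)^2/(q(n-x))}}{n+1}\ge\frac{2^{-\varepsilon s}}{n+1}.$$
Since $f(x,a)=\rho\, b(x,a)$ and $f(x,a)\le p(x,a)\le(x+1)f(x,a)$, (ii) follows.

For (iii) we use $\binom xi\ge(x/i)^i$. If $a\ge qx$, taking $i=x-a$ gives $b(x,a)\ge q^a\ge q^{qw}$. Otherwise taking $i=a$ gives $b(x,a)\ge(1-q)^{x-a}\ge(1-q)^{(1-q)w}$. Finally $(1-q)^{1-q}\ge q^q$, because $(1-u)\ln(1-u)-u\ln u$ is concave on $[0,1/2]$ and vanishes at both ends. □

### 4.3 Construction

Take a small $\varepsilon$ with $1/\varepsilon$ an integer, and let $s$ be a large multiple of $1/\varepsilon$. Put $H=H_2(\varepsilon)\ge\varepsilon$ and $\eta=12H$. The constants below depend on $q$, $\gamma$ and $\varepsilon$, but not on $s$.

**Part I.** Take an integer $K$ with $\log_2K\ge\lambda/\varepsilon$, and let $r=\lfloor\gamma\lambda s/\log_2K\rfloor\le\varepsilon s$. The transactions are:

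- a core $C$ of size $s$;
- blocks $B_1,\dots,B_r$, each of size $K$;
- for the lazy rule only, a *pad* $P_R$ of size $\lceil4s/q\rceil$ for each $R\subseteq C$ with $|R|=\varepsilon s$.

Assign to each $c\in C$ a set $\Gamma(c)$ of at most $d=2K/\varepsilon$ block indices, and write $\Gamma(R)=\bigcup_{c\in R}\Gamma(c)$. We require
$$|\Gamma(R)|\ge r-r/K\quad\text{whenever }|R|>\varepsilon s.\tag{4}$$
To see that this is possible, draw $d$ uniform indices independently for each $c$. A given $R$ misses a given set of more than $r/K$ indices with probability at most $e^{-d\varepsilon s/K}=e^{-2s}$. There are at most $4^s<e^{2s}$ such pairs.

There is an item $(c,v)$ for each $c\in C$ and each choice $v$ of one transaction from every block indexed by $\Gamma(c)$. Its cover consists of $C\setminus\{c\}$, the chosen transactions, all blocks not indexed by $\Gamma(c)$, and all pads $P_R$ with $c\in R$. This gives at most $sK^d$ items.

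Intersect some of these covers, and let $R$ be the set of first coordinates used. The result has the form
$$(C\setminus R)\cup Z\cup U.\tag{5}$$
Here $Z$ has at most one transaction from each block, and $U$ consists of whole blocks and of all pads $P_{R'}$ with $R'\supseteq R$. At most $2^{(H+\varepsilon)s}$ sets $U$ occur.

Call the pattern *shallow* if $|R|\le\varepsilon s$, and *deep* otherwise. The number of shallow patterns is at most
$$2^{Hs}(K+2)^r\le2^{(\gamma\lambda+H+\varepsilon)s}.\tag{6}$$
A deep pattern contains no pad. By (4), it has at most $2r\le2\varepsilon s$ transactions outside $C$.

**Part II.** Fix a rational $z\in(q,1)$ with $\kappa=\mathrm{KL}(z)\le q\lambda/2$. For an integer $h$ with $zh$ integral, let $L=\lceil(h+1)2^{h\kappa}\ln(2/\varepsilon)\rceil$. Choose $h$ so large that $L+2\le2^{(1+\varepsilon)h\kappa}$. Part II has
$$g=\left\lceil\frac{(\gamma+2\eta)\lambda s}{(1-\varepsilon)h\kappa}\right\rceil$$
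groups, each divided into $L$ cells of $h$ transactions. Each cell has an item, whose cover is that cell together with all other groups. A pattern takes from each group everything, one cell, or nothing. The number of patterns of Part II is thus at most
$$(L+2)^g=O\!\left(2^{(\gamma+2\eta)\lambda s(1+\varepsilon)/(1-\varepsilon)}\right).\tag{7}$$

Items of Part I have support at least $(r-d)K$, while the size of Part II is $O(s)$ with a constant independent of $K$. We choose $K$ so large that every item of Part I is more frequent than every item of Part II.

Let $V$ be the total size of the two parts. Add empty transactions until $n\ge6V^2/(q\varepsilon s)$ and $qn$ is an integer. Then $n_1\ge6V$, so Lemma 2 applies. Moreover $\log_2n\le(2H+o(1))s$, and $n=O(s)$ if there are no pads.

### 4.4 Analysis

Call a labelling *typical* if it satisfies the following conditions.

- **T1.** The minority count of $C$ is within $\varepsilon s$ of $qs$.
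- **T2.** Every $U$ in (5), with minority count $a$, has $b(|U|,a)\ge2^{-(H+2\varepsilon)s}/(n+1)$.
- **T3.** Every pad has at least $2s$ minority members.
- **T4.** At least $(1-\varepsilon)g$ groups have a cell with exactly $zh$ minority members.

**Lemma 3** *A random permutation is typical with probability $1-e^{-\Omega(s)}$.*

*Proof* By Lemma 2(i) we may assume independent labels. T1 follows from Hoeffding's inequality. A fixed $U$ violates T2 with probability at most $2^{-(H+2\varepsilon)s}$, so T2 fails with probability at most $2^{-\varepsilon s}$. By the Chernoff bound, T3 fails with probability at most $2^{Hs}e^{-s/2}$. By (3), a group has no suitable cell with probability at most $e^{-Lb(h,zh)}\le\varepsilon/2$, and Hoeffding's inequality gives T4. □

Choose typical true labels. Since $\log J=o(s)$, all $J+1$ labellings are typical with probability $1-o(1)$. We assume this from now on.

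**Lemma 4** *For large $s$ and every $j$:*

*(i) $p_j(Y)\ge q^{(q+\eta)s}$ if $Y$ is a pattern of Part I or a subset of a deep pattern;*

*(ii) $\psi(x)\ge q^{(1+\eta)s}$ for $x\le(1+2\varepsilon)s$;*

*(iii) Part II has a pattern $W_j$ with $|W_j|\ge2s$ and $p_j(W_j)<q^{(\gamma+\eta)s}$.*

*Proof* In (i), $Y$ is the disjoint union of a subset of $C$, at most $2\varepsilon s$ other transactions, and possibly a set $U$ from (5). We bound $b$ on each piece. For the first, T1 and Lemma 2(iii) with $w=(1+\varepsilon/q)s$ give $q^{(q+\varepsilon)s}$. For the second, $b(x,a)\ge q^x$ gives $q^{2\varepsilon s}$. For the third we use T2. By (3), Lemma 2(ii) and $q\le1/2$,
$$p_j(Y)\ge\frac{q^{(q+3\varepsilon)s}\,2^{-(H+3\varepsilon)s}}{(n+1)^2}\ge q^{(q+6\varepsilon+5H+o(1))s}\ge q^{(q+\eta)s}.$$

For (ii), Lemma 2(ii) gives $\psi(x)=p(x,x)\ge q^x2^{-\varepsilon s}/(n+1)\ge q^{(1+\eta)s}$.

For (iii), let $W_j$ contain one cell with exactly $zh$ minority members from each group that has one, and nothing from the other groups. By T4, $|W_j|\ge(\gamma+2\eta)\lambda s/\kappa\ge2s$. Its minority fraction is $z$, so (3) and Lemma 2(ii) give
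$$p_j(W_j)\le O(s)\,2^{-\kappa|W_j|}\le O(s)\,q^{(\gamma+2\eta)s}<q^{(\gamma+\eta)s}.\qquad\square$$

*Proof (of Theorem 2)* (a) Suppose that support-first search is about to visit a deep pattern $X$. We claim that
$$\delta(F)<q^{(\gamma+\eta)s}.\tag{8}$$
Since $|X|\le(1+2\varepsilon)s<2s$, the frontier has no pattern of support at least $2s$. Each $W_j$ has therefore been visited or has a pruned proper ancestor. If all have been visited, (8) follows from Lemma 4(iii). If a proper ancestor $Y$ of some $W_j$ was pruned, the threshold at that time was already below $\beta(Y)\le p_j(W_j)$. This proves (8).

The support rule now prunes $X$ by Lemma 4(ii), and the exact rule prunes $X$ by Lemma 4(i).

For the lazy rule, assume inductively that no deep pattern has been expanded. The parent $Y$ of $X$ is then the root or a shallow pattern, so it contains a pad. By T3, $u_Y\ge2s>|X|$. The upper endpoint inherited by $X$ is thus $|X|$, where the $p$-value is $\psi(|X|)$. If this exceeds the threshold, $X$ is pruned by its support. If not, the exact rule is applied and prunes $X$.

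In all three cases no deep pattern is expanded. By (6) and (7), the cost is at most $2^{(\gamma\lambda+\xi)s}$ when $\varepsilon$ is small enough.

(b) The children of the root are covers of items, and the two parts are disjoint. Depth-first search therefore finishes Part I before it enters Part II. During that time $\delta(F)\ge q^{(q+\eta)s}$ by Lemma 4(i). By (1), every pattern of support at least $(1/2+2\eta)s$ satisfies
$$\psi(|X|)\le2q^{(1/2+2\eta)s}\le q^{(q+\eta)s}.$$
All such patterns of Part I are therefore expanded, along with their ancestors.

Take any $R\subseteq C$ of size $\lfloor(1/2-2\eta)s\rfloor$, and choose one transaction from each block indexed by $\Gamma(R)$. Intersect the covers of the corresponding items $(c,v)$ over $c\in R$. Different choices give different patterns, each of support at least $(1/2+2\eta)s$. By (4) and $K\ge1/\varepsilon$, their number is at least
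$$\binom{s}{|R|}K^{(1-\varepsilon)r}=2^{(H_2(1/2-2\eta)+(1-\varepsilon)\gamma\lambda-o(1))s}.$$
This exceeds $2^{(1+\gamma\lambda-\xi)s}$ when $\varepsilon$ is small enough. □

Taking the children of the root by increasing support does not help. Give each item of Part II enough private transactions to make it more frequent than those of Part I. This multiplies $n$ by a polynomial in $s$ and changes no intersection of two or more covers, so the same proof applies.

The results also bound the statistical gain from testability. Let $x$ be the least integer in $[1,n_1]$ with $t(x)\psi(x)\le\alpha$, or $n_1$ if there is none. Call $T=t(x)$ *Tarone's correction factor*.

**Corollary 1** *Every dataset satisfies $N\le(2(m+1)T/\alpha)^{1+1/\lambda}$. The exponent is optimal for every rational $q\in(0,1/2]$.*

*Proof* If $x=1$ then $N=T$. Otherwise $\alpha<t(x-1)\psi(x-1)\le2(m+1)Tq^{x-1}$, and Lemma 1 gives the bound.

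For optimality, take the construction with $\gamma=1$, and let $x'=(1+2\varepsilon)s$. By Lemmas 3 and 4, with probability $1-o(1)$ a permutation gives some pattern of support at least $x'$ a $p$-value below $\psi(x')$. The union bound then forces $t(x')\psi(x')>\alpha$, so $x>x'$ and $T$ counts no deep pattern. Hence $T\le2^{(\lambda+\xi)s}$, while $N\ge2^{(1+\lambda-\xi)s}$. □

## 5 An Alternative Exploration Strategy

Case 2 of Theorem 1 holds for every count-based rule, so sharper bounds of this kind cannot lift the limit. A different order can.

*Bound-first* search computes the counts of a pattern as soon as it is generated, and adds the pattern to $F$ at that time. It repeatedly takes a frontier pattern $X$ of least $\beta(X)$. It expands $X$ if $\beta(X)\le\delta(F)$, and otherwise stops.

**Theorem 3 (Optimality of bound-first search)** *Bound-first search finds $\delta^*$ and generates every pattern with $p_0(X)\le\delta^*$. It expands exactly the family $\mathcal G=\{X:\beta(X)\le\delta^*\}$. Every search with a count-based rule expands all of $\mathcal G$.*

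*Proof* The family $\mathcal G$ is closed under taking ancestors, and $\delta(F)\ge\delta^*$ at all times. Hence bound-first search, and every search with a count-based rule, expands all of $\mathcal G$.

Bound-first search does so before taking any other pattern. If $p_j(X)\le\delta^*$ for some $j$, then the parent of $X$ is in $\mathcal G$, so $X$ has been generated by that time. Thus $\delta(F)=\delta^*$, and the search stops. □

**Theorem 4 (Exponential separation)** *Fix a rational $q\in(0,1/2]$, $\alpha\in(0,1)$ and $\xi>0$. For infinitely many $s$ there is a labelled dataset with $n,m=O(s)$ such that the following holds. For every search tree and every $J$ with $\log J=o(s)$, with probability at least $1-e^{-\alpha J/6}-2^{1-J}-o(1)$, bound-first search has cost at most $2^{\xi s}$, while support-first search with any count-based rule has cost $\Omega(2^{qs/\theta_q}/s)$.*

*Proof* Take a small $\varepsilon>0$ and an integer $h\ge1/\varepsilon$ with $2e^{-2\varepsilon^2h}\le\varepsilon/2$. Divide $s$ transactions into groups of size $h$, and let $\ell=\lfloor(q+\varepsilon)h\rfloor\ge qh$. For each group and each subset of it of size at most $\ell$, create an item whose cover is that subset together with all other groups. Add empty transactions until $n\ge6s/(q\varepsilon)$ and $qn$ is an integer. Lemma 2 applies with $V=s$.

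Every non-empty set formed from at most $\ell$ transactions of each group is a pattern. Thus $N\ge2^{qs}$, and Theorem 1 gives the claim about support-first search.

Call a group *regular* in a labelling if its minority count is within $\varepsilon h$ of $qh$. By Lemma 2(i) and Hoeffding's inequality, with probability $1-o(1)$ every permutation has at most an $\varepsilon$ fraction of irregular groups. Choose true labels with the same property. In each labelling, the minority members of the regular groups form a pattern of size at least $(q-2\varepsilon)s$. Hence $\delta^*\le2q^{(q-2\varepsilon)s}$.

Let $X\in\mathcal G$ be other than the root, and put $w=(1-4\varepsilon/q)s$. Suppose that $X$ had at most $qw$ minority and at most $(1-q)w$ majority members in every labelling. Lemma 2 would then give $\beta(X)\ge q^{(q-3\varepsilon)s}/(n+1)>\delta^*$, a contradiction.

So in some labelling $X$ has more than $\nu w$ members of a class of frequency $\nu\in\{q,1-q\}$. Let $A$ be the set of members of that class in the groups. Since $|A|\le(\nu+2\varepsilon)s$, we have $|A\setminus X|\le5\varepsilon s/q$.

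Let $X'$ be the union of $A$ with the groups wholly contained in $X$. In every other regular group, $X$ has at most $(q+\varepsilon)h$ members and $X'$ has at least $(q-\varepsilon)h$. Irregular groups hold at most $\varepsilon s$ transactions. Hence $|X|-|X'|\le3\varepsilon s$, and
$$|X\triangle X'|=|X|-|X'|+2|A\setminus X|\le12\varepsilon s/q.$$
The set $X'$ is determined by a labelling, a class and a set of groups. Therefore
$$|\mathcal G|\le1+2(J+1)\,2^{\varepsilon s}\,2^{H_2(12\varepsilon/q)s}\le2^{\xi s}$$
for small $\varepsilon$ and large $s$. Theorem 3 completes the proof. □

## 6 Conclusion

We determined the worst-case advantage of support-first over depth-first search, measured in expanded patterns, when all significant closed itemsets are mined. The exponent is $1+1/\lambda$ with pruning by support and $1+1/(q\lambda)$ with pruning by class counts. As the classes become very unbalanced, the first exponent tends to 1 and the second grows without bound. Ordering by the bound removes the polynomial limit.

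These are worst-case results with large constants, and we have run no experiments. Bound-first search computes the permuted counts of every generated child, so its value on real data remains to be measured. We also leave open whether the lazy rule attains its exponent on datasets with $O(\log N)$ transactions.
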